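# Sharp One-Shot Bounds and the Strong Converse Exponent for Multiparty State Merging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ senders who transfer their shares of a finite-dimensional state to a receiver, using entanglement and free classical communication. We give a semidefinite program which bounds the fidelity of every LOCC protocol from above. One round of simultaneous measurements attains a fraction $2^{-m}$ of this bound at the same cost, and a fraction $1-\delta$ with $\lceil\log(m/\delta)\rceil$ extra ebits per sender. The constant in the underlying inequality is optimal. For many copies of a state, we obtain a single-letter formula for the exact strong converse exponent, for every $m$ and every rate-tuple. Finally, we remove the square-root loss from the known bounds with independently smoothed min-entropies, and find the exact error exponent when the dominant constraint is below its critical rate.

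## I. Introduction

State merging is one of the basic primitives of quantum communication. In its multiparty form, senders $C_1,\ldots,C_m$ must move their shares of a pure state $\psi^{C_1\ldots C_mBR}$ to a receiver $B$ without disturbing the correlations with a reference $R$. Horodecki, Oppenheim and Winter [1] proved that, given many copies, entanglement rates $r_1,\ldots,r_m$ are achievable exactly when

$$\sum_{i\in T}r_i\ge S(C_T|C_{\bar T}B)_\psi\quad\text{for all nonempty }T\subseteq\{1,\ldots,m\}.\tag{1}$$

Dutil and Hayden [2, Theorem 11] treated a single copy. They showed that costs $E_1,\ldots,E_m$ suffice for trace-norm error $\epsilon$ if, for all nonempty $T$,

$$\sum_{i\in T}E_i\ge-H_{\min}(\psi^{C_TR}|\psi^R)+4\log(1/\epsilon)+2m+8,\tag{2}$$

and conjectured a version with smooth entropies. Colomer and Winter [3] proved such a version, in which smoothing by $\epsilon'$ gives an error of order $3^{m/2}\sqrt{\epsilon'}$. Their telescoping method was found independently by Cheng, Gao and Berta [4] and extended by Sen [5]. It avoids the simultaneous smoothing conjecture, which Collins has since disproved [6]. These bounds apply to small errors and do not determine the optimal fidelity.

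Much more is known for one sender. Anshu, Berta, Jain and Tomamichel [7] characterized the cost by a partially smoothed min-entropy, up to an additive change in the error and a corresponding overhead. Berta, Cheng and Yao [8] found the error exponent at low rates. Berta, Cheng, Rubboli and Tomamichel [9] found the strong converse exponent of one-way protocols.

Our first contribution determines the one-shot fidelity for any number of senders up to a *multiplicative* constant, which is the best possible. The converse covers all LOCC protocols, including interactive ones. Because the comparison is multiplicative, it remains informative when the fidelity is exponentially small. This leads to our second contribution, a single-letter strong converse exponent for multiparty merging. Our third contribution is a bound with independently smoothed entropies and error of order $3^m\epsilon'$, the square of the order in [3].

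**Structure of the paper:** Section II states the main results. Section III proves the one-shot converse and Section IV the matching achievability bound. Section V derives the strong converse exponent. Section VI treats min-entropies and the error exponent. Section VII gives an example showing that the one-shot constant is optimal. The standard results we quote are listed in the appendix.

**Notation:** All spaces are finite dimensional and logarithms are binary. We put $M=\{1,\ldots,m\}$, $\bar T=M\setminus T$ and $C_T=\bigotimes_{i\in T}C_i$. For costs and rates, $E_T=\sum_{i\in T}E_i$. For ranks, $K_T=\prod_{i\in T}K_i$ and $K=K_M$, and likewise for $L$. We write $\rho=\psi^R$ and restrict $R$ to its support, so that $\rho$ is invertible. Identity factors are often omitted, and $\tau$ denotes a maximally mixed state. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For positive semidefinite operators, $F(\omega,\sigma)=\|\sqrt\omega\sqrt\sigma\|_1$.

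## II. Definitions and Main Results

Sender $i$ initially shares with the receiver a maximally entangled state $\Phi^{K_i}$ of Schmidt rank $K_i$. At the end they should share $\Phi^{L_i}$, of which the sender holds the system $C_i^1$. Write $\Phi^K$ and $\Phi^L$ for the tensor products over all senders, and $B_M$ for the receiver's copy of $C_M$.

**Definition 1 (Merging fidelity).** An LOCC operation $\Lambda$ of the senders and the receiver has cost $E=(\log K_i-\log L_i)_{i\in M}$ and fidelity

$$f(\Lambda)=\operatorname{Tr}\big[(\psi^{B_MBR}\otimes\Phi^L)\,\Lambda(\psi^{C_MBR}\otimes\Phi^K)\big].$$

For given ranks, $f$ is the supremum over all LOCC operations. We write $f_\to$ for the supremum over protocols in which the senders measure independently and the receiver decodes from their outcomes.

The trace-norm error used in [2] lies between $2(1-f(\Lambda))$ and $2\sqrt{1-f(\Lambda)}$.

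**Definition 2.** For $E\in\mathbb R^m$, let

$$\mathcal F(E)=\max\big\{F(\psi^{C_MR},\sigma)^2:\ \sigma\ge0,\ \ \sigma^{C_TR}\le2^{E_T}I^{C_T}\otimes\rho\ \text{ for all }T\subseteq M\big\}.$$

The empty set is included and imposes $\sigma^R\le\rho$. The square root of $\mathcal F$ is the value of a semidefinite program. For $m=1$ this is the partial smoothing of [7].

**Theorem 3 (One-shot merging).** *For every pure state $\psi^{C_MBR}$, all positive integers $K_i,L_i$ and every $s\in\mathbb R^m$,*

$$\frac{\mathcal F(E-s)}{\prod_{i=1}^m(1+2^{-s_i})}\ \le\ f_\to\ \le\ f\ \le\ \mathcal F(E).\tag{3}$$

*For each $m$ and $s$, the denominator cannot be replaced by a smaller number independent of the state and the ranks, even as a lower bound on $f$.*

Taking $s=0$ gives $2^{-m}\mathcal F(E)\le f_\to\le f\le\mathcal F(E)$. Now give each sender $s_i=\lceil\log(m/\delta)\rceil$ extra ebits, where $0<\delta<1$. Since $(1+\delta/m)^{-m}\ge1-\delta$, simultaneous measurements then achieve at least $1-\delta$ times the fidelity of any LOCC protocol of the original cost.

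The asymptotic result needs one more quantity. Given $\theta\in[0,1]^m$, relabel the senders so that $\theta_1\ge\cdots\ge\theta_m$. Put $\theta_0=1$, $\theta_{m+1}=0$ and $\lambda_k=\theta_k-\theta_{k+1}$ for $0\le k\le m$. Define

$$Q_\theta=\inf_{\sigma_0,\ldots,\sigma_m}\big\|\sigma_m^{-\lambda_m/2}\cdots\sigma_1^{-\lambda_1/2}\sigma_0^{-\lambda_0/2}\rho^{1/2}|\psi\rangle\big\|^2,\tag{4}$$

where $\sigma_k$ ranges over invertible states on $RC_1\ldots C_k$. The proof will show that the way ties are broken does not matter.

**Theorem 4 (Strong converse exponent).** *Let $r\in\mathbb R^m$. For $\psi^{\otimes n}$, choose any ranks whose costs satisfy $E^{(n)}/n\to r$. The optimal fidelities obey*

$$\lim_{n\to\infty}-\frac1n\log f^{(n)}=\lim_{n\to\infty}-\frac1n\log f^{(n)}_\to=\max_{\theta\in[0,1]^m}\big[-\theta\cdot r-\log Q_\theta\big].\tag{5}$$

*The exponent is positive if and only if $r$ violates (1).*

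For $m=1$, minimizing over $\sigma_1$ in (4) recovers the formula of [9].

## III. A Necessary Condition for Merging

We first rewrite $\mathcal F$ in terms of vectors. For a vector $v$ on $RC_MB$, let $v_{[T]}$ be the matrix of its components, with rows indexed by $RC_T$ and columns by $C_{\bar T}B$. Its marginal on $RC_T$ is then $v_{[T]}v_{[T]}^\dagger$. For a basis label $c=(c_1,\ldots,c_m)$ of $C_M$, let $v_c$ be the corresponding $R\times B$ matrix.

Call $v$ *$E$-admissible* if $\|v_{[T]}\|^2\le2^{E_T}$ for all $T\subseteq M$. Throughout, we write

$$|\phi\rangle=\rho^{1/2}|\psi\rangle.$$

**Lemma 5.** *We have*

$$\sqrt{\mathcal F(E)}=\max_{v\ E\text{-admissible}}|\langle v|\phi\rangle|=\min_{\phi=\sum_Ta^T}\ \sum_{T\subseteq M}2^{E_T/2}\|a^T_{[T]}\|_1.$$

**Proof.** If $v$ is admissible, the marginal $\sigma$ of $\rho^{1/2}v$ on $C_MR$ is feasible in Definition 2, and $F(\psi^{C_MR},\sigma)\ge|\langle v|\phi\rangle|$.

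Conversely, let $\sigma$ be feasible. By Uhlmann's theorem it has a purification, on a space possibly larger than $B$, whose overlap with $\psi$ is $F(\psi^{C_MR},\sigma)$. Projecting onto $B$ preserves the overlap and gives a vector $u$ with marginal at most $\sigma$. Then $v=\rho^{-1/2}u$ is admissible and $\langle v|\phi\rangle=\langle u|\psi\rangle$.

The second equality holds because the dual of a maximum of norms is the infimal convolution of their duals. ∎

**Proposition 6 (Compare to Theorem 6 of [7]).** *Every LOCC protocol of cost $E$ has $f(\Lambda)\le\mathcal F(E)$.*

**Proof.** Choose Kraus operators $V_j$ for $\Lambda$ which are tensor products over the parties. Put $|\Theta\rangle=\rho^{-1/2}|\psi\rangle^{B_MBR}|\Phi^L\rangle$, and define a seminorm on $RC_MB$ by

$$\nu(a)=\Big(\sum_j|\langle\Theta|V_j|a\otimes\Phi^K\rangle|^2\Big)^{1/2}.$$

The $V_j$ do not act on $R$, so $f(\Lambda)=\nu(\phi)^2$.

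Let $a$ be a unit vector which is a product across $RC_T:C_{\bar T}B$. Each $w_j=V_j|a\otimes\Phi^K\rangle$ has Schmidt rank at most $K_T$ between $RC_T^1$ and the remaining systems. Across this cut, every nonzero Schmidt coefficient of $\Theta$ equals $L_T^{-1/2}$. Hence

$$|\langle\Theta|w_j\rangle|^2\le\frac{K_T}{L_T}\|w_j\|^2.$$

Summing over $j$ gives $\nu(a)\le2^{E_T/2}$. By the Schmidt decomposition, $\nu(a)\le2^{E_T/2}\|a_{[T]}\|_1$ for every vector $a$. Apply this to each term of an optimal decomposition of $\phi$ in Lemma 5. ∎

## IV. One-Shot Merging by Random Phases

Sender $i$ uses an instrument whose outcomes are the arrays $g^i=(g^i_{ckl})$ with entries in $\{\pm1,\pm\mathrm i\}$. Here $c$ labels a basis of $C_i$, $1\le k\le K_i$ and $1\le l\le L_i$. Let $\Pr$ and $\mathbb E$ refer to independent uniform entries, and put

$$G_i=L_i^{-1/2}\sum_{c,k,l}g^i_{ckl}\,|l\rangle\langle c,k|.$$

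Since $\mathbb E\,G_i^\dagger G_i=I$, the operators $\sqrt{\Pr(g^i)}\,G_i$ define an instrument, whatever the ranks.

Let $c,k,l$ now be multi-indices, with $g_{ckl}=\prod_ig^i_{c_ik_il_i}$. Apart from the factor $\sqrt{\Pr(g)}$, the vector left after outcome $g$ has the matrix

$$\Psi_g=(KL)^{-1/2}\sum_{c,k,l}g_{ckl}\,|l\rangle\langle k|\otimes\psi_c,$$

whose column indices belong to the receiver. Its marginal on $C_M^1R$ is $\omega_g=\Psi_g\Psi_g^\dagger$. The marginal of the target state is $\pi=\tau\otimes\rho=\mathbb E\,\omega_g$. Letting the receiver apply Uhlmann's decoder for each outcome, we get

$$f_\to\ge\mathbb E\,F(\omega_g,\pi)^2\ge\big(\mathbb E\,F(\omega_g,\pi)\big)^2.\tag{6}$$

**Proposition 7.** *For every $s\in\mathbb R^m$,*

$$\big(\mathbb E\,F(\omega_g,\pi)\big)^2\ge\mathcal F(E-s)\prod_i(1+2^{-s_i})^{-1}.$$

The proof rests on a multi-index form of the noncommutative Khintchine inequality [10]. The truncation method, and multi-index inequalities with other constants, are due to Haagerup and Pisier [11]. We use the truncation by which Haagerup and Musat [12] found the best constant for one index. Our task is to control all $2^m$ cuts, with weights, without loss in the constant.

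Let $J_1,\ldots,J_m$ be finite sets and $J_T=\prod_{i\in T}J_i$. Take independent uniform variables $g^i_j\in\{\pm1,\pm\mathrm i\}$ for $j\in J_i$, and set $g_a=\prod_{i\in T}g^i_{a_i}$ for $a\in J_T$. Given matrices $(z_a)_{a\in J_M}$ of a common size, put $Z=\sum_ag_az_a$. Let $z_{[S]}$ be the block matrix with blocks $z_a$, block rows indexed by $J_S$ and block columns by $J_{\bar S}$.

**Lemma 8.** *Let $\xi=\sum_{b\in J_T}g_b\xi_b$ and $\eta=\sum_{b\in J_{\bar T}}\bar g_b\eta_b$, with fixed vectors satisfying $\sum_b\|\xi_b\|^2=\sum_b\|\eta_b\|^2=1$. Then*

$$\mathbb E\|Z\eta\|^2\le\sum_{S\supseteq T}\|z_{[S]}\|^2,\qquad\mathbb E\|Z^\dagger\xi\|^2\le\sum_{S\subseteq T}\|z_{[S]}\|^2.$$

**Proof.** For each $i$, the constant function and the functions $g^i_j\bar g^i_{j'}$ with $j\ne j'$ are orthonormal, while $g^i_j\bar g^i_j=1$. Expand $Z\eta$, and group its terms by the set $S\setminus T$ of coordinates in which the indices of $z$ and $\eta$ differ. Parseval's identity gives

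$$\mathbb E\|Z\eta\|^2=\sum_{S\supseteq T}\ \sum_{\substack{a\in J_S,\ b\in J_{S\setminus T}\\ a_i\ne b_i\ \forall i\in S\setminus T}}\Big\|\sum_{c\in J_{\bar S}}z_{ac}\eta_{bc}\Big\|^2.$$

Drop the restrictions $a_i\ne b_i$. For fixed $S$ and $b$, the sum over $a$ is at most $\|z_{[S]}\|^2\sum_c\|\eta_{bc}\|^2$. This proves the first inequality. The second is the first applied to the matrices $z_a^\dagger$, the variables $\bar g$ and the set $\bar T$. ∎

**Lemma 9 (Compare to [12]).** *Let $\kappa_i>0$, $\kappa_S=\prod_{i\in S}\kappa_i$ and $\Gamma=\prod_i(1+\kappa_i)$. Suppose $\|z_{[S]}\|^2\le\kappa_S$ for all $S\subseteq M$. Then there is a matrix-valued function $W(g)$ such that*

$$\|W(g)\|\le\sqrt\Gamma\ \text{ for all }g,\qquad\mathbb E\,\bar g_aW=z_a\ \text{ for all }a\in J_M.$$

**Proof.** Obtain $W_0$ from $Z$ by replacing each singular value $x$ with $\min(x,\sqrt\Gamma/2)$. The remainder $D=Z-W_0$ has the same singular vectors as $Z$, and singular values

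$$(x-\sqrt\Gamma/2)_+\le\frac{x^2}{2\sqrt\Gamma}.$$

Expanding in these singular vectors and using the Cauchy–Schwarz inequality gives

$$|\langle\xi,D\eta\rangle|\le\frac{\|Z^\dagger\xi\|\,\|Z\eta\|}{2\sqrt\Gamma}.$$

Put $d_a=\mathbb E\,\bar g_aD$. The norm $\|d_{[T]}\|$ is the maximum of $|\mathbb E\langle\xi,D\eta\rangle|$ over $\xi,\eta$ as in Lemma 8. That lemma and Cauchy–Schwarz therefore give

$$\|d_{[T]}\|^2\le\frac1{4\Gamma}\Big(\sum_{S\subseteq T}\kappa_S\Big)\Big(\sum_{S\supseteq T}\kappa_S\Big)=\frac{\kappa_T}{4\Gamma}\prod_{i\in T}(1+\kappa_i)\prod_{i\notin T}(1+\kappa_i)=\frac{\kappa_T}4.$$

Thus $z_a=\mathbb E\,\bar g_aW_0+d_a$, and the family $(2d_a)$ again satisfies the hypothesis. Repeating the construction gives $W_0,W_1,\ldots$, each bounded by $\sqrt\Gamma/2$. The function $W=\sum_{j\ge0}2^{-j}W_j$ has both required properties. ∎

**Proof of Proposition 7.** We have $F(\omega_g,\pi)=\|X\|_1$, where

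$$X=\sqrt\pi\,\Psi_g=\frac1{L\sqrt K}\sum_{c,k,l}g_{ckl}\,|l\rangle\langle k|\otimes\phi_c.$$

Let $v$ be $(E-s)$-admissible and set $z_{ckl}=K^{-1/2}|l\rangle\langle k|\otimes v_c$. The matrices $|l_i\rangle\langle k_i|$ have squared norm $L_i$ when stacked in a block column, and $K_i$ when placed in a block row. Up to a permutation of rows and columns, $z_{[S]}$ is the tensor product of $K^{-1/2}v_{[S]}$ with these columns for $i\in S$ and these rows for $i\notin S$. Consequently

$$\|z_{[S]}\|^2=\frac{L_SK_{\bar S}}K\|v_{[S]}\|^2=2^{-E_S}\|v_{[S]}\|^2\le\prod_{i\in S}2^{-s_i}.$$

Take $W$ from Lemma 9 with $\kappa_i=2^{-s_i}$. Then

$$\sqrt\Gamma\ \mathbb E\|X\|_1\ge|\mathbb E\operatorname{Tr}W^\dagger X|=\Big|\frac1{KL}\sum_{c,k,l}\operatorname{Tr}v_c^\dagger\phi_c\Big|=|\langle v|\phi\rangle|.$$

Maximize over $v$ and use Lemma 5. ∎

Propositions 6 and 7, together with (6), prove (3). The optimality of the constant is shown in Section VII.

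## V. The I.I.D. Setting: Strong Converse Exponent

By (3), it is enough to find the exponent of $\mathcal F_n$, the function $\mathcal F$ for $\psi^{\otimes n}$. Although $\mathcal F_n$ involves all $2^m$ cuts, we will see that its Legendre transform at $\theta$ asymptotically involves only the nested cuts $T_k=\{1,\ldots,k\}$. Here the senders are ordered as in (4), so that

$$\sum_{k=0}^m\lambda_k=1,\qquad\sum_{k=0}^m\lambda_kE_{T_k}=\theta\cdot E.$$

The construction below is inspired by the interpolation theory of Haagerup tensor products due to Kouba and Pisier (see [13]), though we need no result from it. Interpolation has also been used for strong converse exponents of soft covering and privacy amplification [14].

### A. An upper bound

**Lemma 10.** *For all $E\in\mathbb R^m$ and $\theta\in[0,1]^m$, we have $\mathcal F_n(E)\le2^{\theta\cdot E}Q_\theta^n$.*

**Proof.** Tensor powers are allowed in (4) for $\psi^{\otimes n}$, so it suffices to treat $n=1$. Fix invertible states $\sigma_k$, let $y$ be the vector inside the norm in (4), and let $v$ be $E$-admissible. For $z\in\mathbb C^{m+1}$ and $x\in\mathbb R^{m+1}$, define

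$$u(z)=\langle v|\sigma_0^{z_0/2}\cdots\sigma_m^{z_m/2}|y\rangle,\qquad\mu(x)=\sup_{\operatorname{Re}z=x}|u(z)|.$$

The function $u$ is entire, and is bounded when $\operatorname{Re}z$ is bounded. The three-lines theorem, applied along real directions, shows that $\mu$ is log-convex.

Suppose $\operatorname{Re}z_k=1$ and all other real parts vanish. The vector paired with $v$ is then $U\sigma_k^{1/2}y'$, where $U$ is a unitary on $RC_{T_k}$ and $\|y'\|=\|y\|$. Its trace norm across the cut $T_k$ is at most $\|\sigma_k^{1/2}\|_2\|y\|=\|y\|$. Hence $|u(z)|\le2^{E_{T_k}/2}\|y\|$. Log-convexity now gives

$$|\langle v|\phi\rangle|=|u(\lambda)|\le2^{\theta\cdot E/2}\|y\|.$$

Optimize over $v$ and the $\sigma_k$. ∎

### B. A matching lower bound

We begin by putting $\phi$ in a normal form.

**Lemma 11.** *There are a unit vector $y$ and a number $N>0$ such that*

$$|\phi\rangle=N\,\sigma_0^{\lambda_0/2}\cdots\sigma_m^{\lambda_m/2}|y\rangle,$$

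*where $\sigma_k$ is the marginal of $y$ itself on $RC_{T_k}$. With powers taken on supports, we also have*

$$\sigma_m^{-\lambda_m/2}\cdots\sigma_0^{-\lambda_0/2}|\phi\rangle=N|y\rangle,\qquad Q_\theta\le N^2.\tag{7}$$

**Proof.** For any unit vector $y$ with marginals $\sigma_k$, put $y_{m+1}=y$ and $y_k=\sigma_k^{\lambda_k/2}y_{k+1}$. The support projectors satisfy $\Pi_k\le\Pi_{k-1}\otimes I$. By downward induction, $y_{k+1}$ and $y_k$ are nonzero vectors in the range of $\Pi_k$. In particular, factors with $\lambda_k=0$ may be omitted.

The map $y\mapsto y_0$ is therefore continuous and nowhere zero. It is also odd, because $y$ and $-y$ have the same marginals. Regard the Hilbert space as a real Euclidean space, and project $y_0$ onto the hyperplane orthogonal to $\phi$. By the Borsuk–Ulam theorem this projection vanishes for some $y$. Then $y_0$ is a nonzero real multiple of $\phi$. Changing the sign of $y$ if necessary gives the normal form.

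The first part of (7) follows from $\sigma_k^{-\lambda_k/2}y_k=y_{k+1}$. For the second, replace each singular $\sigma_k$ by $(1-\delta)\sigma_k+\delta\tau_k$, where $\tau_k$ is maximally mixed on its kernel. These invertible states give a value at most $N^2/(1-\delta)$ in (4). Let $\delta\to0$. ∎

**Lemma 12.** *Let $d=\dim RC_M$. For every $\theta\in[0,1]^m$ and every $n$, there is $E\in\mathbb R^m$ with*

$$\mathcal F_n(E)\ge(n+1)^{-4md}\,2^{\theta\cdot E}Q_\theta^n.$$

**Proof.** We first describe a family of vectors which are admissible across *all* cuts. For an operator $A$ on $RC_{T_k}$, let

$$\|A\|_{\rm row}=\|\operatorname{Tr}_{C_k}AA^\dagger\|^{1/2}.$$

The blocks $\langle c_k|A$ form a block row of norm $\|A\|_{\rm row}$ and a block column of norm $\|A\|$. Suppose $v=A_1\cdots A_mw$, where $A_k$ acts on $RC_{T_k}$ and $\|w_{[M]}\|\le1$. Then

$$v_c=(\langle c_1|A_1)\cdots(\langle c_m|A_m)\,w_{[M]}.$$

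Thus $v_{[T]}$ is a product of $m+1$ matrices, each tensored with identities. The $k$th is the block column of $A_k$ if $k\in T$ and its block row otherwise, and the last is $w_{[M]}$. It follows that

$$\|v_{[T]}\|\le\prod_{k\in T}\|A_k\|\prod_{k\notin T}\|A_k\|_{\rm row}\qquad\text{for all }T\subseteq M.\tag{8}$$

Now take the normal form of Lemma 11. For the rest of the proof, let $y$, $\phi$, $\sigma_k$ and all systems denote their $n$th tensor powers. With powers taken on supports, set

$$w=\sigma_m^{-1/2}y,\qquad A_k(z)=\sigma_{k-1}^{(z-1)/2}\sigma_k^{(1-z)/2}.$$

We have $\|w_{[M]}\|=1$. If $\operatorname{Re}z=1$, then $\|A_k(z)\|\le1$. If $\operatorname{Re}z=0$, the identity $\operatorname{Tr}_{C_k}\sigma_k=\sigma_{k-1}$ shows that $\operatorname{Tr}_{C_k}A_k(z)A_k(z)^\dagger$ is a projector, so $\|A_k(z)\|_{\rm row}\le1$.

Each $\sigma_k$ has at most $(n+1)^d$ distinct eigenvalues. The spectral decompositions therefore give

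$$A_k(z)=\sum_e2^{-ez/2}A_k^{(e)},$$

where $e$ takes at most $(n+1)^{2d}$ distinct real values. The coefficients are recovered by averaging along vertical lines:

$$2^{-ex/2}A_k^{(e)}=\lim_{b\to\infty}\frac1{2b}\int_{-b}^b2^{\mathrm iet/2}A_k(x+\mathrm it)\,dt.$$

Taking $x=0$ and $x=1$ yields $\|A_k^{(e)}\|_{\rm row}\le1$ and $\|A_k^{(e)}\|\le2^{e/2}$. By (8), the vector $v^E=A_1^{(E_1)}\cdots A_m^{(E_m)}w$ is $E$-admissible.

Collecting adjacent powers of each $\sigma_k$, we find

$$\sum_E2^{-\theta\cdot E/2}v^E=A_1(\theta_1)\cdots A_m(\theta_m)w=\sigma_0^{-\lambda_0/2}\cdots\sigma_m^{-\lambda_m/2}y.$$

By (7), the inner product of this vector with $\phi$ is $N^n\ge Q_\theta^{n/2}$. The sum has at most $(n+1)^{2md}$ terms, so one of them satisfies

$$|\langle v^E|\phi\rangle|\ge(n+1)^{-2md}\,2^{\theta\cdot E/2}Q_\theta^{n/2}.$$

Lemma 5 completes the proof. ∎

### C. Proof of Theorem 4

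Tensor products of feasible operators are feasible, so

$$\mathcal F_{n+n'}(E+E')\ge\mathcal F_n(E)\,\mathcal F_{n'}(E').$$

Also $0<\mathcal F_n\le1$. By Fekete's lemma,

$$h(r)=\lim_n\frac1n\log\mathcal F_n(nr)=\sup_n\frac1n\log\mathcal F_n(nr)$$

exists and is finite. The same product inequality shows that $h$ is midpoint concave.

Increasing one coordinate of $E$ by $t\ge0$ increases $\log\mathcal F_n(E)$ by an amount in $[0,t]$. Indeed, a feasible operator for the larger cost becomes feasible for the smaller one after multiplication by $2^{-t}$. Hence $h$ is continuous and concave, and its supergradients lie in $[0,1]^m$.

Lemma 10 gives $h(r)-\theta\cdot r\le\log Q_\theta$ for all $r$. At the point $r=E/n$ supplied by Lemma 12, we have $h(r)-\theta\cdot r\ge\log Q_\theta-4md\log(n+1)/n$. Therefore

$$\sup_r\,[h(r)-\theta\cdot r]=\log Q_\theta.$$

This also shows that $Q_\theta$ does not depend on how ties are broken. The supremum is attained at $r$ when $\theta$ is a supergradient there, so

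$$h(r)=\min_{\theta\in[0,1]^m}[\theta\cdot r+\log Q_\theta].$$

Replacing $nr$ by $E^{(n)}$ changes $\log\mathcal F_n$ by $o(n)$. Thus (3) with $s=0$ proves (5).

In the region (1), the exponent vanishes by [1] and the continuity of $h$. Suppose instead that, for some $T$,

$$r_T<S(C_T|C_{\bar T}B)_\psi=S(R)_\psi-S(C_TR)_\psi.$$

Mixing $\psi^{C_TR}$ with a little of $\tau$ gives an invertible state $\sigma$ with $r_T<S(R)_\psi+\operatorname{Tr}\psi^{C_TR}\log\sigma$. Let $\theta$ equal $t$ on $T$ and $0$ elsewhere, and choose $\sigma_0=\rho$ and $\sigma_{|T|}=\sigma$ in (4). Then

$$\log Q_\theta\le\log\|\sigma^{-t/2}\rho^{t/2}|\psi\rangle\|^2=-t\big(S(R)_\psi+\operatorname{Tr}\psi^{C_TR}\log\sigma\big)+O(t^2).$$

For small $t>0$, the bracket in (5) is positive. ∎

## VI. Min-Entropies and Small Errors

### A. Independent smoothing

We now bound the error of the same protocol by quantities computed separately for each cut. For a state $\zeta$ on $R$, let $H^\epsilon_{\min}(\psi^{C_TR}|\zeta)$ be the supremum of all $H$ for which some subnormalized $\sigma$ satisfies

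$$F(\psi^{C_TR},\sigma)^2\ge1-\epsilon^2,\qquad\sigma\le2^{-H}I\otimes\zeta.\tag{9}$$

Maximizing over $\zeta$ gives $H^\epsilon_{\min}(\psi^{C_TR}|R)$. Sums over $T$ in this section exclude the empty set unless stated otherwise.

**Theorem 13 (Compare to Theorem 11 of [2] and Theorem 6.15 of [3]).** *For any ranks and any $\epsilon_T\in[0,1)$, put $\Delta=\sum_T(2^{|T|}+1)\epsilon_T$. Then*

$$\sqrt{1-f_\to}\le\Delta+\Big(\sum_T2^{-E_T-H^{\epsilon_T}_{\min}(\psi^{C_TR}|\rho)}\Big)^{1/2},\tag{10}$$

$$\sqrt{1-f_\to}\le\Delta+\Big(\sum_T2^{-[E_T+H^{\epsilon_T}_{\min}(\psi^{C_TR}|R)]/2}\Big)^{1/2}.\tag{11}$$

Without smoothing, (10) lowers the additive term in (2) to $2\log(1/\epsilon)+m+2$. Since $\sum_T(2^{|T|}+1)\le2\cdot3^m$, (11) shows that (2) also remains sufficient, with its original additive term, when each entropy is replaced by $H_{\min}^{\epsilon/(8\cdot3^m)}(\psi^{C_TR}|R)$. The smoothing parameter is thus linear in the error.

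To prove the theorem, we apply the telescoping decomposition of [3, 4] to an observable which witnesses the fidelity.

**Lemma 14.** *Suppose that for each nonempty $T$ there are $\alpha_T,\beta_T\ge0$ and a state $\zeta_T$ on $R$ such that every Hermitian $Y$ on $C_TR$ satisfies*

$$\operatorname{Tr}\psi^{C_TR}Y\le\alpha_T\sqrt{\operatorname{Tr}\psi^{C_TR}Y^2}+\beta_T\sqrt{2^{E_T}\operatorname{Tr}(I\otimes\zeta_T)Y^2}.\tag{12}$$

*Put $\Delta=\sum_T(2^{|T|}+1)\alpha_T$. Then $\sqrt{1-f_\to}\le\Delta+(\sum_T\beta_T)^{1/2}$. If all $\zeta_T=\rho$, then also $\sqrt{1-f_\to}\le\Delta+(\sum_T\beta_T^2)^{1/2}$.*

**Proof.** Define $b\ge0$ by $b^2=2-2\,\mathbb EF(\omega_g,\pi)$. By (6), $1-f_\to\le b^2$.

For each $g$, choose a basis in which the diagonal entries $p_x$ of $\omega_g$ and $q_x$ of $\pi$ satisfy $\sum_x\sqrt{p_xq_x}=F(\omega_g,\pi)$. Let $O(g)$ be diagonal in this basis, with entries $(\sqrt{p_x}-\sqrt{q_x})/(\sqrt{p_x}+\sqrt{q_x})$. Then

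$$\|O\|\le1,\qquad\mathbb E\operatorname{Tr}O(\omega_g-\pi)=b^2,\qquad\mathbb E\operatorname{Tr}\pi O^2\le b^2.$$

Let $\mathbb E_i$ average over $g^i$, and set

$$O_T=\prod_{i\in T}(1-\mathbb E_i)\prod_{i\notin T}\mathbb E_i\ O.$$

Including $T=\emptyset$, these components sum to $O$. They satisfy $\|O_T\|\le2^{|T|}$ and $\mathbb E\,O_TO_{T'}=0$ for $T\ne T'$. Writing $o_T=(\mathbb E\operatorname{Tr}\pi O_T^2)^{1/2}$ and using $\mathbb E\,\omega_g=\pi$, we obtain

$$\mathbb E\,O_T^2\le I,\qquad\sum_To_T^2\le b^2,\qquad b^2=\sum_T\mathbb E\operatorname{Tr}O_T\omega_g.\tag{13}$$

Put $\mathcal N_i(A)=G_i(A\otimes\tau)G_i^\dagger$ and $\mathcal N=\bigotimes_i\mathcal N_i$, so that $\omega_g=\mathcal N(\psi^{C_MR})$. The map $\mathbb E\mathcal N_i$ discards $C_i$ and prepares $\tau$. Since $O_T$ depends only on the $g^i$ with $i\in T$, we can write $\mathbb E\,\mathcal N^*(O_T)=Y_T\otimes I^{C_{\bar T}}$, where $\mathcal N^*$ is the adjoint map. Thus

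$$b^2=\sum_T\operatorname{Tr}\psi^{C_TR}Y_T.$$

It remains to bound the two square roots in (12) for $Y=Y_T$.

For the first, the map $O\mapsto\mathbb E\,\mathcal N^*(O)$ is unital and completely positive. Kadison's inequality gives $\operatorname{Tr}\psi^{C_TR}Y_T^2\le\mathbb E\operatorname{Tr}\omega_gO_T^2$. Choose unitaries $U_g$ with $\mathbb E\|\sqrt{\omega_g}U_g-\sqrt\pi\|_2^2=b^2$. By the triangle inequality,

$$\sqrt{\operatorname{Tr}\psi^{C_TR}Y_T^2}\le\big(\mathbb E\|O_T\sqrt{\omega_g}U_g\|_2^2\big)^{1/2}\le o_T+2^{|T|}b\le(2^{|T|}+1)b.\tag{14}$$

For the second, let $\mathcal D_i=\mathcal N_i-\mathbb E\mathcal N_i$. For any operator $A$ on $C_i$ and further systems,

$$\mathcal D_i(A)=\frac1{K_iL_i}\sum_k\ \sum_{(c,l)\ne(c',l')}g^i_{ckl}\bar g^i_{c'kl'}\,|l\rangle\langle l'|\otimes\langle c|A|c'\rangle.$$

Orthonormality gives $\mathbb E\|\mathcal D_i(A)\|_2^2\le\|A\|_2^2/K_i$. By independence, $\mathcal D_T=\bigotimes_{i\in T}\mathcal D_i$ satisfies $\mathbb E\|\mathcal D_T(A)\|_2^2\le\|A\|_2^2/K_T$.

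Take $A=\zeta_T^{1/2}Y_T$. Because $\mathbb E_iO_T=0$ for $i\in T$, each such $\mathcal N_i$ can be replaced by $\mathcal D_i$ in the definition of $Y_T$. Hence

$$\|A\|_2^2=\operatorname{Tr}Y_T\zeta_T^{1/2}A=\mathbb E\operatorname{Tr}\big[O_T\zeta_T^{1/2}\big(\mathcal D_T(A)\otimes\tau^{C^1_{\bar T}}\big)\big]\le\frac{\big(\mathbb E\|O_T\zeta_T^{1/2}\|_2^2\big)^{1/2}\|A\|_2}{\sqrt{K_TL_{\bar T}}}.$$

Rearranging,

$$2^{E_T}\operatorname{Tr}(I\otimes\zeta_T)Y_T^2\le\mathbb E\operatorname{Tr}(\tau\otimes\zeta_T)O_T^2.\tag{15}$$

By (13), the right side of (15) is at most $1$. Substituting (14) and (15) into (12) gives $b^2\le\Delta b+\sum_T\beta_T$, which implies the first claim. If $\zeta_T=\rho$, the right side of (15) equals $o_T^2$. In that case

$$b^2\le\Delta b+\sum_T\beta_To_T\le b\Big[\Delta+\Big(\sum_T\beta_T^2\Big)^{1/2}\Big],$$

which is the second claim. ∎

**Proof of Theorem 13.** Let $\sigma,\zeta,H$ satisfy (9) with $\epsilon=\epsilon_T$. Enlarging $B$ if needed, choose a purification $u$ of $\sigma$ with $\langle u|\psi\rangle=F:=F(\psi^{C_TR},\sigma)$. Then $\|\psi-Fu\|^2\le1-F^2\le\epsilon_T^2$, and so

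$$\langle\psi|Y|\psi\rangle=\langle\psi-Fu|Y|\psi\rangle+F\langle u|Y|\psi\rangle\le\epsilon_T\|Y\psi\|+\|Yu\|.$$

Since $\|Yu\|^2\le2^{-H}\operatorname{Tr}(I\otimes\zeta)Y^2$, condition (12) holds with $\alpha_T=\epsilon_T$ and $\beta_T^2=2^{-E_T-H}$. Apply Lemma 14 and optimize separately for each $T$. ∎

### B. The error exponent

Let $D_{1+t}$ be the sandwiched Rényi divergence, and define

$$\gamma_T(t)=tD_{1+t}(\psi^{C_TR}\|I\otimes\rho),\qquad e_T=\max_{0\le t\le1}[tr_T-\gamma_T(t)].$$

**Corollary 15 (Compare to [8] for $m=1$).** *If $E^{(n)}/n\to r$, then*

$$\liminf_{n\to\infty}-\frac1n\log(1-f_\to^{(n)})\ge\min_{T\ne\emptyset}e_T.$$

*If some minimizing $T$ has $r_T<\gamma_T'(1)$, then both $1-f_\to^{(n)}$ and $1-f^{(n)}$ have exactly this exponent.*

**Proof.** In an eigenbasis of $Y$, let $p_x$ and $q_x$ be the diagonal entries of $\psi^{C_TR}$ and $2^{E_T}I\otimes\rho$. Split the sum for $\operatorname{Tr}\psi^{C_TR}Y$ according to whether $p_x>q_x$. Cauchy–Schwarz gives (12), with $\zeta_T=\rho$ and squared coefficients

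$$\sum_{p_x>q_x}p_x\qquad\text{and}\qquad\sum_{p_x\le q_x}p_x^2/q_x.$$

For $t\in[0,1]$, both are at most $\sum_xp_x^{1+t}q_x^{-t}\le2^{\gamma_T(t)-tE_T}$, by data processing. This bound does not depend on $Y$. Apply Lemma 14 to $\psi^{\otimes n}$, choosing $t$ separately for each $T$, to get the first claim.

For the converse, take the stated $T$ and let $r_T<x<\gamma_T'(1)$. For large $n$, any operator feasible for $\mathcal F_n(E^{(n)})$ has a subnormalized marginal bounded by $2^{nx}(I^{C_T}\otimes\rho)^{\otimes n}$. Proposition 6, monotonicity of the fidelity and Fact 6 of the appendix give

$$\limsup_{n\to\infty}-\frac1n\log(1-f^{(n)})\le\sup_{t\ge0}[tx-\gamma_T(t)].$$

Since $\gamma_T$ is convex and $x<\gamma_T'(1)$, the supremum is attained in $[0,1]$. Let $x\downarrow r_T$. ∎

## VII. An Extremal Example

We finish the proof of Theorem 3 with antisymmetric states. The underlying matrices are those of Haagerup and Itoh, which also show the sharpness of the one-index inequality in [12].

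For one sender, take $C=\mathbb C^d$, $B=\wedge^{k-1}\mathbb C^d$ and $R=\wedge^k\mathbb C^d$, where $1\le k\le d$. Let $a_c^\dagger:B\to R$ be exterior multiplication by the $c$th basis vector. Define $\psi$ by

$$\psi_c=\Big[k\binom dk\Big]^{-1/2}a_c^\dagger.$$

Counting occupied and unoccupied modes gives

$$\sum_ca_c^\dagger a_c=kI^R,\qquad\sum_ca_ca_c^\dagger=(d+1-k)I^B.$$

Thus $\rho$ is maximally mixed, and $v=\rho^{-1/2}\psi$ satisfies

$$\langle v|\phi\rangle=1,\qquad\|v_{[\emptyset]}\|^2=1,\qquad\|v_{[\{1\}]}\|^2=\frac{d+1-k}k.$$

Given $s\in\mathbb R^m$ and large $d$, take the tensor product of $m$ such states with

$$k_i=\Big\lceil\frac{d+1}{1+2^{-s_i}}\Big\rceil.$$

The product of the vectors $v$ is $(-s)$-admissible, so $\mathcal F(-s)=1$.

Now let $K_i=L_i=1$, so that $E=0$. In any product Kraus operator, sender $i$ applies a linear functional $\sum_cx_c\langle c|$. This leaves a multiple of the matrix $\sum_cx_ca_c^\dagger$, which has rank at most $\binom{d-1}{k_i-1}$. Every output vector therefore has Schmidt rank at most $\prod_i\binom{d-1}{k_i-1}$ between $R$ and the receiver. The target is maximally entangled of rank $\prod_i\binom d{k_i}$. Hence

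$$f\le\prod_i\frac{k_i}d\ \longrightarrow\ \prod_i\frac1{1+2^{-s_i}}\qquad(d\to\infty).$$

No smaller denominator is possible in (3). ∎

## VIII. Discussion

The one-shot fidelity of multiparty merging is governed by a single jointly smoothed quantity, and a single round of measurements comes within a sharp constant of it. In particular, interaction cannot improve the fidelity by more than a factor $2^m$, and it cannot change the strong converse exponent. There is no conflict with the failure of simultaneous smoothing [6]. The thresholds in Definition 2 are additive in $T$, whereas that conjecture asks every marginal to attain its own optimal smooth entropy.

Two questions are left open. We have not determined the error exponent when every minimizing cut is at or above its critical rate. Also, Conjecture 12 of [2], read literally, uses the same parameter for the error and for each independent smoothing. Theorem 13 makes the two proportional, with ratio $8\cdot3^m$, and we do not know the best dependence of this ratio on $m$.

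## Appendix: Standard Facts

1. **Uhlmann's theorem.** For positive semidefinite $\omega,\pi$, the largest overlap between their purifications is $F(\omega,\pi)$. For given purifications, it is attained by a partial isometry on the purifying system, which can be completed to a channel. Also $\min_U\|\sqrt\omega U-\sqrt\pi\|_2^2=\operatorname{Tr}\omega+\operatorname{Tr}\pi-2F(\omega,\pi)$, the minimum being over unitaries.

2. **Fuchs–Caves theorem [15].** If $\omega\ge0$ and $\pi>0$, some orthonormal basis satisfies $\sum_x\sqrt{\langle x|\omega|x\rangle\langle x|\pi|x\rangle}=F(\omega,\pi)$.

3. **Kadison's inequality.** A unital positive map $\mathcal E$ satisfies $\mathcal E(O)^2\le\mathcal E(O^2)$ for Hermitian $O$.

4. **Three-lines theorem.** If $u$ is bounded and continuous on a closed vertical strip and holomorphic inside it, then $x\mapsto\sup_t|u(x+\mathrm it)|$ is log-convex.

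5. **Borsuk–Ulam theorem.** Every continuous odd map from the unit sphere of $\mathbb R^{p+1}$ to $\mathbb R^p$ has a zero.

6. **Sandwiched divergence [16, Proposition 2 and Theorem 1].** For a state $\omega$ and an operator $\sigma>0$, let
$$\gamma(t)=tD_{1+t}(\omega\|\sigma)=\log\operatorname{Tr}\big(\sigma^{-\frac t{2(1+t)}}\omega\,\sigma^{-\frac t{2(1+t)}}\big)^{1+t},\qquad t\ge0.$$
This quantity is convex in $t$, additive under tensor products and nonincreasing under channels. Let $\delta_n$ be the minimum of $1-F(\omega^{\otimes n},\omega')^2$ over subnormalized $\omega'\le2^{nx}\sigma^{\otimes n}$. For $x<\gamma'(1)$, which is the only case we use,
$$\lim_{n\to\infty}-\frac1n\log\delta_n=\sup_{t\ge0}[tx-\gamma(t)].$$
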